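\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\bS}{\B S}\newcommand{\bQ}{\B Q}\newcommand{\bU}{\B U}
\newcommand{\bG}{\B G}\newcommand{\bI}{\B I}\newcommand{\bM}{\B M}
\newcommand{\bX}{\B X}\newcommand{\bY}{\B Y}\newcommand{\bW}{\B W}
\newcommand{\bR}{\B R}\newcommand{\bD}{\B D}\newcommand{\bJ}{\B J}
\newcommand{\bPi}{\B\Pi}\newcommand{\bv}{\B v}\newcommand{\bx}{\B x}
\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gd}{\gamma_{\mathrm{dec}}}\newcommand{\gi}{\gamma_{\mathrm{inc}}}

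\title{A Square-root Barrier for Metric-guided Sampling in Random-subspace Ellipsoidal Trust-region Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The derivative-free method RETRO of Chen and Xie stretches or shrinks an ellipsoidal trust region along a random $p$-dimensional subspace of $\R^n$. Its metric-guided variant then samples the next subspace from the new shape. If the shape matrix may have condition number $\kappa\le n/p$, a well-chosen ellipsoid beats uniform sampling by a factor of order $\kappa$ in mean squared alignment with a given direction. We bound how much of this gain the update can deliver. The bounds hold for every rule that expands or contracts at each iteration, even one that knows the objective. Averaged over at least $n/p$ iterations, the gain in any fixed direction is $\mathcal O(\sqrt\kappa)$. An example with $p=1$ and $\kappa$ of order $n^2$ attains this order over a number of iterations proportional to $\kappa$. For fixed $p$ and $\kappa$ and a spherical start, the gain on any fixed $r$-dimensional subspace is $1+\mathcal O(r^{-c})$ at every iteration, for some $c>0$. Finally, for large $\kappa$ and $n\ge p\kappa$, we give a convex quadratic of any condition number $\chi\ge\kappa$ on which metric-guided RETRO, with exact models and subproblem solutions, needs $\Omega(n\chi/(p\sqrt\kappa))$ iterations. One fixed admissible ellipsoid needs only $\mathcal O(n\chi\log\kappa/(p\kappa))$.
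\end{abstract}

\noindent\textbf{Keywords} Derivative-free optimization $\cdot$ Random subspaces $\cdot$ Ellipsoidal trust regions $\cdot$ Lower bounds

\section{Introduction}
Derivative-free optimization (DFO) addresses the problem
\[
\min_{\bx\in\R^n} f(\bx)
\]
when $f$ is smooth but only its values are available \cite{csv}. For large $n$, model-based methods can save evaluations by working at each iteration in a random subspace of dimension $p\ll n$ \cite{cr23,chw}. With uniformly distributed subspaces of fixed dimension, $\mathcal O(n\epsilon^{-2})$ evaluations suffice to reduce the gradient norm to $\epsilon$ \cite{cr26,sc}. The factor $n$ arises because such a subspace captures, on average, a fraction $p/n$ of the squared length of a vector. To capture more, a method must learn which directions matter.

Chen and Xie \cite{cx} proposed to store this information in the trust region. Their method, RETRO, maintains an ellipsoid with shape matrix $\bS_k$. It stretches the ellipsoid along the sampled subspace after a very successful iteration and shrinks it there after a failure. The eigenvalues of $\bS_k$ are clipped to an interval whose endpoints have ratio $\kappa$. Metric-guided sampling then favors the long axes. Chen and Xie prove an $\mathcal O(\epsilon^{-2})$ bound on the expected number of iterations. They also report savings on problems with a low-dimensional active subspace, and these savings fade as its dimension grows. Their proof uses only the eigenvalue bounds on $\bS_k$, so it leaves open what the ellipsoid can learn.

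Other variable-metric methods for DFO have been studied from this point of view. Stich, M\"uller, and G\"artner \cite{smg} quantify the benefit of a fixed sampling metric and, following Leventhal and Lewis \cite{ll}, learn the metric from curvature estimates. Glasmachers and Krause \cite{gk} prove that a curvature-based covariance update learns the inverse Hessian of a convex quadratic up to scale. Hu et al.\ \cite[Proposition~3.4]{matro} observe that a metric of condition number $\kappa$ improves conditioning by at most a factor $\kappa$. That limit concerns the best admissible metric, whereas ours concern the metrics that the update can maintain. General oracle lower bounds for smooth nonconvex DFO (see \cite{ptj} and the references there) use a dimension that grows with $\epsilon^{-2}$. They apply to all methods, so they do not separate an adaptive ellipsoid from a fixed one. We know of no earlier bound on what the RETRO update can learn.

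We measure learning by the \emph{alignment gain}. This is the expected squared projection of a fixed direction or subspace onto the sampled subspace, divided by its value under uniform sampling. When $n\ge p\kappa$, a fixed admissible ellipsoid has gain of order $\kappa$ in a chosen direction. We keep the update and the metric-guided sampling of \cite{cx}, with fixed update factors, but allow an arbitrary rule to choose between expansion and contraction. Our bounds therefore cannot be avoided by designing a better acceptance test. We do require one of these two actions at every iteration. RETRO meets this requirement when its two ratio thresholds coincide, and also on quadratics with determined quadratic models. We prove three results.
\begin{enumerate}
\item The gain in any fixed direction, averaged over at least $n/p$ iterations, is $\mathcal O(\sqrt\kappa)$. The constant depends only on the update factors (Theorem~\ref{thm:sqrt}). The exponent is sharp: with $p=1$, $\kappa$ of order $n^2$, and a suitable initial shape, one rule raises the gain from at most $1$ to an average of order $\sqrt\kappa$ over $\lfloor\kappa/100\rfloor$ iterations (Theorem~\ref{thm:sharp}).
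\item For fixed $p$ and $\kappa$ and a spherical start, the gain on an $r$-dimensional subspace tends to $1$ as $r\to\infty$, uniformly in $n$ and in the iteration number (Theorem~\ref{thm:rank}). Thus a large active subspace is never learned, however long the method runs.
\item For $n\ge\max\{p\kappa,2p+8\}$, there is a convex quadratic on which metric-guided RETRO, with exact models and subproblem solutions, is slower than the same method with one fixed admissible ellipsoid by a factor $\Omega(\sqrt\kappa/\log\kappa)$ (Theorem~\ref{thm:lower} and Proposition~\ref{prop:fixed}).
\end{enumerate}

The first result has a geometric explanation. The update is a space dilation in the sense of Shor \cite{shor}, taken along a random subspace, and it turns every axis that partly overlaps that subspace. The more often a useful direction is sampled, the faster the long axes are turned away from it. The choice of action can bias this motion, but only to a limited extent.

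After fixing notation, we describe the shape dynamics in Section~\ref{sec:dyn}. Section~\ref{sec:dir} treats a single direction and Section~\ref{sec:rank} a subspace of large dimension. Section~\ref{sec:comp} derives the iteration bounds, and Section~\ref{sec:conc} states what remains open.

\subsection{Notation}
Boldface letters denote vectors and matrices. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\col(\cdot)$ for the column space, and $\preceq$ for the semidefinite order. The letters $c$ and $C$ stand for positive constants that may change from line to line. Their dependence on the parameters is stated where they are used.

We use Cauchy interlacing and Ostrowski's theorem \cite[Chapter~4]{hj}. The latter says that, for $\B A\succ0$ and invertible $\B N$, the ratio of the $i$-th eigenvalues of $\B N\B A\B N^\top$ and $\B A$ lies between the extreme eigenvalues of $\B N\B N^\top$.

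\section{Shape dynamics under arbitrary feedback}\label{sec:dyn}
We first separate the evolution of the shape matrix from the rest of RETRO. We then define the quantity that our results bound.

\subsection{Sampling and shape update}
Multiplying the shape matrix and its eigenvalue bounds by a constant does not change the sampled subspaces. We therefore take the admissible shapes to be
\[
\mathcal S_\kappa:=\{\bS:\kappa^{-1}\bI\preceq\bS\preceq\bI\},\qquad\kappa\ge1.
\]
Let $1\le p<n$, let $\bS_0\in\mathcal S_\kappa$ be deterministic, and let $(\mathcal F_k)$ be a filtration. At iteration $k$ we draw an $\mathcal F_k$-measurable standard Gaussian matrix $\bG_k\in\R^{n\times p}$, independent of $\mathcal F_{k-1}$. Then $\bU_k:=\bG_k(\bG_k^\top\bG_k)^{-1/2}$ is a Haar-uniform orthonormal frame. Metric-guided sampling takes an orthonormal basis $\bQ_k$ of the columns of $\bX_k:=\bS_k^{-1/2}\bU_k$. The projector onto the sampled subspace is
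\begin{equation}\label{eq:Pi}
\bPi_k:=\bQ_k\bQ_k^\top=\bX_k\bJ_k\bX_k^\top,\qquad\bJ_k:=(\bX_k^\top\bX_k)^{-1}\preceq\bI .
\end{equation}
Given a subspace factor $\gamma_k>0$, set $\alpha_k:=\gamma_k^{-1}-1$ and $\beta_k:=\gamma_k^{-2}-1$. The update of \cite[Section~2.6]{cx} is
\begin{equation}\label{eq:update}
\bM_k:=\bI+\alpha_k\bPi_k,\qquad\widetilde\bS_k:=\bM_k\bS_k\bM_k,\qquad\bS_{k+1}:=\operatorname{clip}(\widetilde\bS_k).
\end{equation}
Here clipping moves each eigenvalue to the nearest point of $[\kappa^{-1},1]$. It preserves eigenvectors and is the Frobenius projection onto the convex set $\mathcal S_\kappa$. We drop the index $k$ when a single iteration is considered.

\begin{definition}
Fix factors $0<\gd<1<\gi$. A \emph{feedback rule} is a sequence of $\mathcal F_k$-measurable random variables $\gamma_k\in\{\gd,\gi\}$. Iteration $k$ is a \emph{contraction} if $\gamma_k=\gd$ and an \emph{expansion} otherwise.
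\end{definition}

A feedback rule may use the current subspace, the whole history, and complete knowledge of $f$. RETRO itself has a third action, which keeps the ellipsoid unchanged when the ratio $\rho_k$ of actual to predicted reduction lies in $[\eta_1,\eta_2)$. This never happens if $\eta_1=\eta_2$. Nor does it happen if $f$ is quadratic and the determined quadratic model is used, since then $\rho_k=1$. In both cases RETRO follows a feedback rule.

\subsection{Alignment gain}
The following measure compares the sampled subspace with a uniformly distributed one. Unlike the ellipsoidal alignment of \cite{cx}, it does not change when $\bS_k$ is rescaled.

\begin{definition}
For a deterministic $\bW\in\R^{n\times r}$ with orthonormal columns, the \emph{alignment gain} at iteration $k$ is
\[
\mathcal G_k(\bW):=\frac n{pr}\,\E\|\bQ_k^\top\bW\|_F^2 .
\]
\end{definition}

For a fixed unit vector $\bv$, the variable $Z=\|\bU^\top\bv\|^2$ has the $\mathrm{Beta}(p/2,(n-p)/2)$ distribution. Hence
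\begin{equation}\label{eq:beta}
\E Z=\frac pn,\qquad\E Z^j\le(2j-1)!!\Big(\frac pn\Big)^j,\qquad\E(1-Z)^{-4}\le16\ \text{ if }n\ge2p+8 .
\end{equation}
Uniform sampling thus has gain $1$, and Equation~\eqref{eq:Pi} shows that the gain never exceeds $\kappa$. The admissible shape
\begin{equation}\label{eq:Sstar}
\bS_*:=\bI-(1-\kappa^{-1})\bv\bv^\top
\end{equation}
gives $\|\bQ^\top\bv\|^2=\kappa Z/(1+(\kappa-1)Z)$. By the Cauchy--Schwarz inequality, its gain in the direction $\bv$ is at least $\kappa/(1+3\kappa p/n)$. This is at least $\kappa/4$ when $n\ge p\kappa$.

\section{Alignment with a fixed direction}\label{sec:dir}
This section shows that the update cannot sustain more than the square root of the gain of $\bS_*$, up to a constant. It then shows that the square root can be reached.

\subsection{A square-root bound}
The next lemma is the main estimate. Its proof uses a bounded function of the shape that is small when the ellipsoid is long in the direction $\bv$. Sampling near $\bv$ increases this function under both actions, apart from a term of mean $\mathcal O(p/n)$. Clipping also increases it.

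\begin{lemma}\label{lem:main}
Let $m:=1+\gd^{-2}$ and $C_0:=4m^6/\min\{\gd^{-1}-1,\,1-\gi^{-1}\}^2$. For every feedback rule, unit vector $\bv$, and $N\ge1$,
\[
\sum_{k=0}^{N-1}\E\|\bS_k^{1/2}\bPi_k\bv\|^2\le C_0\Big(1+\frac{Np}n\Big).
\]
\end{lemma}

\begin{proof}
Define $\Lambda(\bS):=\bv^\top\bS(\bI+\bS)^{-2}\bv\in[0,1/4]$. The function $s/(1+s)^2$ increases on $(0,1]$ and decreases on $[1,\infty)$. Therefore $\Lambda(\operatorname{clip}(\widetilde\bS))\ge\Lambda(\widetilde\bS)$.

Set $\B E:=\bS^{1/2}\bPi\bS^{1/2}$. The range of $\bS^{1/2}\bPi$ is $\col(\bU)$ and $\|\B E\|\le1$, so $\|\B E\B z\|\le\|\bU^\top\B z\|$ for all $\B z$. With $\B F:=\bM\bS^{1/2}$ we have $\widetilde\bS=\B F\B F^\top$ and $\B F^\top\B F=\bS+\beta\B E$. Put
\[
\B a:=\bS^{1/2}\bv,\qquad\bR:=(\bI+\bS)^{-1},\qquad\widehat\bR:=(\bI+\bS+\beta\B E)^{-1}=\bR-\beta\widehat\bR\B E\bR .
\]
Then $\Lambda(\bS)=\|\bR\B a\|^2$ and
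\[
\Lambda(\widetilde\bS)=\|\widehat\bR\B F^\top\bv\|^2=\|\bR\B a+\widehat\bR\B y\|^2,\qquad\B y:=\alpha\bS^{1/2}\bPi\bv-\beta\B E\bR\B a\in\col(\bU).
\]
We have $m^{-1}\bI\preceq\widehat\bR\preceq\bI$ and $1+|\beta|\le m$. Since $\widehat\bR\bR\B a=\bR^2\B a-\beta\widehat\bR\B E\bR^2\B a$ and $\B y\in\col(\bU)$, it follows that $|\B y^\top\widehat\bR\bR\B a|\le m\|\bU^\top\bR^2\B a\|\|\B y\|$. Consequently,
\[
\Lambda(\widetilde\bS)-\Lambda(\bS)\ge\frac{\|\B y\|^2}{m^2}-2m\|\bU^\top\bR^2\B a\|\|\B y\|\ge\frac{\|\B y\|^2}{2m^2}-2m^4\|\bU^\top\bR^2\B a\|^2 .
\]
Moreover, $\|\B y\|^2\ge\frac12\alpha^2\|\bS^{1/2}\bPi\bv\|^2-\beta^2\|\bU^\top\bR\B a\|^2$. Hence
\begin{equation}\label{eq:drift}
\Lambda(\operatorname{clip}(\widetilde\bS))-\Lambda(\bS)\ge\frac{\alpha^2}{4m^2}\|\bS^{1/2}\bPi\bv\|^2-\frac12\|\bU^\top\bR\B a\|^2-2m^4\|\bU^\top\bR^2\B a\|^2 .
\end{equation}
The last two terms do not depend on the action. The vectors $\bR\B a$ and $\bR^2\B a$ are $\mathcal F_{k-1}$-measurable and have norm at most $1/2$. By \eqref{eq:beta}, the two terms together have expectation at least $-m^4p/n$. Summing Inequality~\eqref{eq:drift} over $k$ and using $0\le\Lambda\le1/4$ completes the proof.
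\end{proof}

To pass from Lemma~\ref{lem:main} to the gain, write $\|\bQ^\top\bv\|^2=(\bS^{-1/2}\bv)^\top\bS^{1/2}\bPi\bv$. The second factor lies in $\col(\bU)$, so
\begin{equation}\label{ineq:split}
\|\bQ^\top\bv\|^2\le\|\bX^\top\bv\|\,\|\bS^{1/2}\bPi\bv\| .
\end{equation}

\begin{theorem}\label{thm:sqrt}
For every feedback rule, every $\bS_0\in\mathcal S_\kappa$, every $\bW$ with orthonormal columns, and every $N\ge1$,
\[
\frac1N\sum_{k=0}^{N-1}\mathcal G_k(\bW)\le\sqrt{C_0\kappa}\,\Big(1+\frac n{pN}\Big).
\]
\end{theorem}

\begin{proof}
The gain of $\bW$ is the average of the gains of its columns, so let $\bW=\bv$ be a unit vector. By \eqref{eq:beta}, $\E\|\bX_k^\top\bv\|^2\le\kappa p/n$. Inequality~\eqref{ineq:split}, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:main} give
\[
\sum_{k=0}^{N-1}\E\|\bQ_k^\top\bv\|^2\le\Big(\frac{\kappa Np}n\Big)^{1/2}\Big(C_0\Big(1+\frac{Np}n\Big)\Big)^{1/2}\le\sqrt{C_0\kappa}\,\Big(1+\frac{Np}n\Big).
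\]
Multiply by $n/(pN)$.
\end{proof}

\begin{remark}
The theorem applies even when $\bS_0=\bS_*$, so the update cannot preserve the gain of an ideal initial shape when $\kappa$ is large and $n\ge p\kappa$. Inequality~\eqref{eq:drift} also holds when $\gamma_k=1$. If RETRO uses its keep action, the last display therefore remains true for the sum over the other iterations. Some such restriction is needed, because a rule that always keeps $\bS_*$ has gain of order $\kappa$.
\end{remark}

\subsection{Sharpness}
We now construct a rule that reaches a gain of order $\sqrt\kappa$ with the factors $2$ and $1/2$ used in \cite{cx}. It maintains five long axes, which are initially orthogonal to $\bv$, and steers them toward $\bv$. The horizon is of order $n^2$, so the term $n/(pN)$ in Theorem~\ref{thm:sqrt} is negligible.

\begin{theorem}\label{thm:sharp}
Let $p=1$, $\gi=2$, and $\gd=1/2$. There are absolute constants $L,c>0$ with the following property. Let $n$ be sufficiently large, $\kappa=Ln^2$, $N=\lfloor\kappa/100\rfloor$, and let $\bv$ be a unit vector. Suppose that $\bS_0$ equals $\kappa^{-1}\bI$ on a five-dimensional subspace orthogonal to $\bv$ and equals $\bI$ on the orthogonal complement. Then $\mathcal G_0(\bv)\le1$, and some feedback rule satisfies
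\[
\frac1N\sum_{k=0}^{N-1}\mathcal G_k(\bv)\ge c\sqrt\kappa .
\]
\end{theorem}

\begin{proof}
The bound on $\mathcal G_0(\bv)$ follows from Equation~\eqref{eq:Pi}. We take $L\ge16$, and all constants below are independent of $L$ and $n$.

\emph{The rule.} At a given iteration, let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $\bS^{-1}$, with a measurably chosen eigenbasis. Let $\mathcal V$ be the span of the first five eigenvectors and $\bPi_{\mathcal V}$ its projector. Write
\[
\bS^{-1/2}\bG=\B\xi+\B\omega,\qquad\bv=\|\bPi_{\mathcal V}\bv\|\,\B a+\B b,
\]
where $\B\xi,\B a\in\mathcal V$, $\B\omega,\B b\in\mathcal V^\perp$, and $\B a$ is an $\mathcal F_{k-1}$-measurable unit vector. Given the past, $\B\xi$ and $\B\omega$ are independent Gaussian vectors. Call the iteration \emph{ready} if $\sigma_5\ge\kappa/2$. The rule contracts if the iteration is ready and $(\B a^\top\B\xi)(\B b^\top\B\omega)<0$. Otherwise it expands.

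By Ostrowski's theorem, an expansion multiplies each $\sigma_i$ by a factor in $[1,4]$, and a contraction by a factor in $[1/4,1]$. Hence $\sigma_5\ge\kappa/8$ at all iterations. In particular, $\kappa\zeta/8\le\|\B\xi\|^2\le\kappa\zeta$, where $\zeta:=\|\bPi_{\mathcal V}\bG\|^2$ is chi-square with five degrees of freedom and $\E\zeta^{-1}=\E\zeta^{-2}=1/3$. Let $\tau$ be the minimum of $N$ and the first index at which $\sigma_6>2$.

\emph{Step 1: the other axes remain short.} Let $\B\Sigma_k$ be the diagonal matrix of the $n-5$ largest eigenvalues of $\bS_k$, and let $\B y_k$ contain the corresponding coordinates of $\bG_k$. As in the proof of Lemma~\ref{lem:main}, $\widetilde\bS$ has the same eigenvalues as $\bS+\beta\bG\bG^\top/\|\B\xi+\B\omega\|^2$, and $\beta\ge-3/4$. Compress this matrix to $\mathcal V^\perp$. By interlacing, the $n-5$ largest eigenvalues of $\widetilde\bS_k$ dominate, in order, the eigenvalues of
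\[
\B\Sigma_k-\frac6{\kappa\zeta_k}\B y_k\B y_k^\top .
\]
The latter are at most $1$, so the domination survives clipping.

Set $\B A_0:=\bI_{n-5}$. Inductively, choose an $\mathcal F_{k-1}$-measurable orthogonal $\B O_k$ with $\B O_k\B\Sigma_k\B O_k^\top\succeq\B A_k$, and set
\[
\B A_{k+1}:=\B A_k-\frac6{\kappa\zeta_k}(\B O_k\B y_k)(\B O_k\B y_k)^\top .
\]
The domination just proved allows the next choice. The subtracted matrices are independent and identically distributed, with mean $(2/\kappa)\bI$ and mean squared Frobenius norm at most $12n^2/\kappa^2$. Therefore
\[
\E\|\bI-\B A_N\|\le\frac{2N}\kappa+\frac{4n\sqrt N}\kappa\le\frac18 .
\]
If $\|\bI-\B A_N\|\le1/2$, then $\B A_k\succeq\bI/2$ for all $k\le N$, and so $\tau=N$. Thus $\E\tau\ge3N/4$.

\emph{Step 2: many iterations are ready.} The sum $\sum_{i\le5}\log\sigma_i$ stays in an interval of length $5\log8$. It can decrease only at a ready iteration, and then by at most $5\log4$.

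Suppose that $k<\tau$ is not ready, and let $\B w$ be the fifth eigenvector. The covariance of $\B\xi$ has eigenvalues in $[\kappa/8,\kappa]$, while $\E\|\B\omega\|^2\le2n$. Hence, for fixed $\delta>0$ and large $n$, we have $\|\bPi-\B w\B w^\top\|\le\delta$ with probability at least $c(\delta)>0$. If $\bPi=\B w\B w^\top$, the expansion replaces $\sigma_5$ by $\min\{4\sigma_5,\kappa\}\ge2\sigma_5$ and changes no other eigenvalue. By Ostrowski's theorem, on the event above the sum increases by at least $\log2-C\delta$. This exceeds $1/2$ for a small absolute $\delta$.

Let $\mathcal R$ be the set of ready iterations $k<\tau$. Summing the increments gives $\E(\tau-|\mathcal R|)\le C+C\,\E|\mathcal R|$. By Step 1, there is an absolute $c_1>0$ such that $\E|\mathcal R|\ge c_1N$ for large $n$.

\emph{Step 3: the long axes turn toward $\bv$.} Let $k<\tau$, let $t:=\|\B\omega\|/\|\B\xi\|$, and let $\mathcal V^+$ be the next value of $\mathcal V$. We claim that
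\begin{equation}\label{eq:turn}
\Big\|\bPi_{\mathcal V^+}-\bPi_{\mathcal V}+\alpha\,\frac{\B\xi\B\omega^\top+\B\omega\B\xi^\top}{\|\B\xi\|^2}\Big\|\le C(t^2+\kappa^{-1}).
\end{equation}
This is immediate if $t>1$. Otherwise, $\bM^{-1}=\bI+(\gamma-1)\bPi$ fixes $\mathcal V\cap\B\xi^\perp$ and maps $\B\xi$ to a multiple of
\[
\B\xi+\frac{\gamma-1}{\gamma+t^2}\,\B\omega=\B\xi-(\alpha+\mathcal O(t^2))\,\B\omega .
\]
This proves the claim with $\bM^{-1}\mathcal V$ in place of $\mathcal V^+$. For a unit vector $\B z\in\mathcal V$, we have $\|\widetilde\bS\bM^{-1}\B z\|=\|\bM\bS\B z\|\le16/\kappa$ and $\|\bM^{-1}\B z\|\ge1/2$. The eigenvalues of $\widetilde\bS$ on $(\mathcal V^+)^\perp$ are at least $1/8$. So every unit vector of $\bM^{-1}\mathcal V$ is within $256/\kappa$ of $\mathcal V^+$. The two spaces have the same dimension, and Inequality~\eqref{eq:turn} follows.

Since $\|\bPi_{\mathcal V^+}\bv\|\ge\B a^\top\bPi_{\mathcal V^+}\bv$, we obtain
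\[
\|\bPi_{\mathcal V^+}\bv\|-\|\bPi_{\mathcal V}\bv\|\ge-\alpha\,\frac{(\B a^\top\B\xi)(\B b^\top\B\omega)}{\|\B\xi\|^2}-C(t^2+\kappa^{-1}).
\]
If the iteration is not ready, $\alpha$ is constant and the first term on the right has conditional mean zero. If it is ready, the rule makes that term at least $|\B a^\top\B\xi||\B b^\top\B\omega|/(2\|\B\xi\|^2)$, whose conditional mean is at least $c\|\B b\|/\sqrt\kappa$. In both cases the conditional mean of $t^2$ is at most $Cn/\kappa$. Summing over $k<\tau$ gives
\[
\E\sum_{k\in\mathcal R}\|\B b_k\|\le C\sqrt\kappa\,\Big(1+\frac{Nn}\kappa\Big)=C\Big(\sqrt\kappa+\frac N{\sqrt L}\Big).
\]
Fix $L$ so that the right-hand side is at most $c_1N/4$ for large $n$. Then the expected number of $k\in\mathcal R$ with $\|\B b_k\|\le1/2$ is at least $c_1N/2$.

At such an iteration, $\bv^\top\bS^{-1}\bv\ge3\kappa/8$ and $\tr\bS^{-1}\le6\kappa$. Conditionally on the past, the Cauchy--Schwarz inequality gives
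\[
\E\|\bQ^\top\bv\|^2=\E\frac{(\bv^\top\bS^{-1/2}\bG)^2}{\|\bS^{-1/2}\bG\|^2}\ge\frac2\pi\,\frac{\bv^\top\bS^{-1}\bv}{\tr\bS^{-1}}\ge\frac1{8\pi}.
\]
The average gain is therefore at least $c_1n/(16\pi)$, and $n=\sqrt{\kappa/L}$.
\end{proof}

\section{Alignment with an active subspace}\label{sec:rank}
We next show that no gain is possible on a subspace of large dimension. Random updates erase the orientation of the ellipsoid on a time scale of order $n$. During that time a feedback rule supplies only $\mathcal O(n)$ bits, and these change the shape matrix by a bounded amount in Frobenius norm.

In this section, constants depend only on $p$, $\kappa$, $\gd$, and $\gi$. Fix $\bW\in\R^{n\times r}$ with orthonormal columns, and define
\[
\B A:=\bW\bW^\top-\frac rn\bI,\qquad\bar\sigma(\bS):=\frac{\tr\bS^{-1}}n,\qquad h(\bS):=\frac{\tr(\B A\bS^{-1})}{\bar\sigma(\bS)} .
\]
As we verify in the proof of Theorem~\ref{thm:rank}, $\E h(\bS_k)/r$ is the leading term of $\mathcal G_k(\bW)-1$.

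\subsection{Prescribed factors}
The first lemma bounds the overlap between old and new axes from below. It plays the role of a Doeblin minorization.

\begin{lemma}\label{lem:overlap}
If $\B w$ is an eigenvector of $\bS$ and $\widetilde{\B w}$ is an eigenvector of $\widetilde\bS$, then
\[
|\B w^\top\widetilde{\B w}|\ge|\alpha|\min\{1,\gamma\}\,|\B w^\top\bPi\widetilde{\B w}| .
\]
\end{lemma}

\begin{proof}
Let $s$ and $\tilde s$ be the eigenvalues. We have $\bS\bM\widetilde{\B w}=\tilde s\bM^{-1}\widetilde{\B w}$ and $\bM^{-1}=\bI-\alpha\gamma\bPi$. Taking the inner product with $\B w$ gives
\[
(\tilde s-s)\,\B w^\top\widetilde{\B w}=\alpha(s+\gamma\tilde s)\,\B w^\top\bPi\widetilde{\B w} .
\]
It remains to use $s+\gamma\tilde s\ge\min\{1,\gamma\}|\tilde s-s|$ and $s+\gamma\tilde s>0$.
\end{proof}

If the factors are chosen in advance, the weight of $\bW$ on the axes evolves as a Markov chain. We combine Lemma~\ref{lem:overlap} with the overlap argument of Dobrushin \cite{dob} to show that this chain mixes.

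\begin{lemma}\label{lem:forget}
If $\gamma_0,\dots,\gamma_{T-1}\in\{\gd,\gi\}$ are deterministic, then $|\E h(\bS_T)|\le C(re^{-cT/n}+1)$ for every $\bS_0\in\mathcal S_\kappa$.
\end{lemma}

\begin{proof}
Write $\bS_k=\B V_k\B\Sigma_k\B V_k^\top$ with $\B V_k$ orthogonal and $\B\Sigma_k$ diagonal. We may generate $\bG_k$ as $\B V_k\bD_k\widehat\bG_k$. Here $\widehat\bG_k$ is standard Gaussian, $\bD_k$ is a diagonal matrix of independent random signs, and all these matrices are independent. Perform the update with $(\B\Sigma_k,\widehat\bG_k)$ in place of $(\bS_k,\bG_k)$. Let $\widehat\bQ_k$ be the sampled basis and $\B O_k$ an orthogonal eigenvector matrix of the result before clipping. Since $\bD_k$ commutes with $\B\Sigma_k$, we can take
\[
\B V_{k+1}=\B V_k\bD_k\B O_k,
\]
where $\B O_k$ and $\B\Sigma_{k+1}$ are functions of $(\B\Sigma_k,\widehat\bG_k)$.

Let $\B d_k$ be the diagonal of $\E[\B V_k^\top\B A\B V_k\mid\widehat\bG_0,\dots,\widehat\bG_{T-1}]$. Averaging over $\bD_k$ removes the off-diagonal entries, so
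\begin{equation}\label{eq:chain}
(\B d_{k+1})_i=\sum_j(\B O_k)_{ji}^2\,(\B d_k)_j .
\end{equation}
Thus $\B d_k$ depends only on $\widehat\bG_0,\dots,\widehat\bG_{k-1}$, and $\|\B d_k\|_1$ is nonincreasing. Its entries sum to zero and are at least $-r/n\ge-1$. Also $\|\B d_0\|_1\le2r$ and $|\E h(\bS_T)|\le\kappa\,\E\|\B d_T\|_1$.

Condition on the past and drop $k$. Let $\B d^\pm$ be the positive and negative parts of $\B d$, each of mass $\delta=\|\B d\|_1/2$. Let $\B u^\pm$ be their images under \eqref{eq:chain}. The step decreases $\|\B d\|_1$ by $2\sum_i\min\{u_i^+,u_i^-\}$. Let $\B w_i\in\R^p$ be the columns of $\widehat\bQ^\top\B O$, so that $\sum_i\B w_i\B w_i^\top=\bI$. Lemma~\ref{lem:overlap} gives
\[
u_i^\pm\ge c\,\B w_i^\top\B T^\pm\B w_i,\qquad\B T^\pm:=\widehat\bQ^\top\diag(\B d^\pm)\widehat\bQ .
\]
Suppose that $\B T^-\succeq\lambda\bI$ and that $\B T^+$ has a unit eigenvector $\B z$ with eigenvalue at least $\lambda$. Then $\min\{u_i^+,u_i^-\}\ge c\lambda(\B z^\top\B w_i)^2$, and the decrease is at least $2c\lambda$.

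By Equation~\eqref{eq:Pi} and Ostrowski's theorem, the eigenvalues of $\B T^\pm$ are at least those of $\widehat\bG^\top\diag(\B d^\pm)\widehat\bG$ divided by $\kappa\|\widehat\bG\|_F^2$. Assume that $\delta\ge40p(p+1)$, and consider three events.
\begin{itemize}
\item We have $\E\|\widehat\bG^\top\diag(\B d^-)\widehat\bG-\delta\bI\|_F^2=p(p+1)\|\B d^-\|^2\le p(p+1)\delta$. Hence $\widehat\bG^\top\diag(\B d^-)\widehat\bG\succeq(\delta/2)\bI$ with probability at least $0.9$.
\item The first diagonal entry of $\widehat\bG^\top\diag(\B d^+)\widehat\bG$ has mean $\delta$ and second moment at most $3\delta^2$. By the Paley--Zygmund inequality, it is at least $\delta/10$ with probability at least $0.27$.
\item We have $\|\widehat\bG\|_F^2\le20np$ with probability at least $0.95$.
\end{itemize}
All three occur with probability at least $0.1$, and then we can take $\lambda=\delta/(200\kappa pn)$. Including the case of small $\delta$, we obtain
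\[
\E\|\B d_{k+1}\|_1\le(1-c/n)\,\E\|\B d_k\|_1+C/n,
\]
which proves the lemma.
\end{proof}

\subsection{Adaptive factors}
We compare a run with feedback to one that uses the same factors but draws its subspaces independently of them. The construction follows the stepwise coupling method of Marton \cite{marton}. It uses Talagrand's inequality \cite{tal}: a law with relative entropy $H$ with respect to the standard Gaussian law can be coupled to that law with mean squared distance at most $2H$.

\begin{lemma}\label{lem:couple}
Let a feedback rule produce $\B\gamma=(\gamma_0,\dots,\gamma_{T-1})$ and $\bS_T$ from $\bS_0$. This run can be coupled with a sequence $\bS_0'=\bS_0,\bS_1',\dots,\bS_T'$ that, conditionally on $\B\gamma$, is a run with the prescribed factors $\B\gamma$, in such a way that
\[
\E\|\bS_T-\bS_T'\|_F^2\le e^{CT/n}.
\]
\end{lemma}

\begin{proof}
Let $H_k$ be the relative entropy of the conditional law of $\bG_k$ given $(\B\gamma,\bG_0,\dots,\bG_{k-1})$, with respect to the standard Gaussian law. By the chain rule, $\sum_k\E H_k$ is the mutual information between $\B\gamma$ and $(\bG_0,\dots,\bG_{T-1})$. It is therefore at most $T\log2$.

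Draw $\B\gamma$ first. Then draw the pairs $(\bG_k,\bG_k')$ in order, coupling this conditional law to the Gaussian law by Talagrand's inequality. Thus $\bG_k'$ is standard Gaussian, independent of $\B\gamma$ and of the earlier pairs, and $\E\|\bG_k-\bG_k'\|_F^2\le2\E H_k$. Define all primed quantities from $\B\gamma$ and the matrices $\bG_k'$.

By Chebyshev's inequality, the singular values of $\bG'/\sqrt n$ lie in $[1/2,2]$ except with probability $C/n$. The map $\B Z\mapsto\B Z(\B Z^\top\B Z)^{-1/2}$ is bounded, and it is Lipschitz within distance $1/4$ of such a matrix, with constants independent of $n$. Hence
\begin{equation}\label{ineq:U}
\E\|\bU_k-\bU_k'\|_F^2\le C(1+\E H_k)/n .
\end{equation}

Consider one iteration, and put $\bD:=\bS-\bS'$ and $\bY:=\bS^{1/2}\bU$. Equations~\eqref{eq:Pi} and \eqref{eq:update} give
\[
\widetilde\bS-\bS=\alpha(\bX\bJ\bY^\top+\bY\bJ\bX^\top)+\alpha^2\bX\bJ^2\bX^\top .
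\]
All factors are bounded. With $\varepsilon:=\|\bX-\bX'\|_F+\|\bY-\bY'\|_F$, we also have $\|\bJ-\bJ'\|_F\le C\varepsilon$. Thus $\B F:=(\widetilde\bS-\bS)-(\widetilde\bS'-\bS')$ satisfies $\|\B F\|_F\le C\varepsilon$. We expand
\begin{align*}
\bX\bJ\bY^\top-\bX'\bJ'\bY'^\top={}&(\bX-\bX')\bJ(\bY-\bY')^\top+(\bX-\bX')\bJ\bY'^\top\\
&+\bX'\bJ(\bY-\bY')^\top+\bX'(\bJ-\bJ')\bY'^\top,
\end{align*}
and treat the other two terms in the same way. Since $\|\bD\|\le1$, this yields
\[
|\tr(\bD\B F)|\le C\varepsilon^2+C\varepsilon\,(\|\bD\bX'\|_F+\|\bD\bY'\|_F).
\]

The frame $\bU'$ is Haar-uniform and independent of $(\bS,\bS')$. The maps $\bS\mapsto\bS^{\pm1/2}$ are Lipschitz on $\mathcal S_\kappa$ in Frobenius norm. Therefore
\[
\E\big[\varepsilon^2+\|\bD\bX'\|_F^2+\|\bD\bY'\|_F^2\big]\le C\,\E\|\bU-\bU'\|_F^2+\frac Cn\,\E\|\bD\|_F^2 .
\]
Clipping is nonexpansive, so $\|\bD_{k+1}\|_F^2\le\|\bD_k+\B F_k\|_F^2$. With Inequality~\eqref{ineq:U}, we obtain
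\[
\E\|\bD_{k+1}\|_F^2\le(1+C/n)\,\E\|\bD_k\|_F^2+C(1+\E H_k)/n .
\]
Iterating from $\bD_0=\B 0$ gives the bound $(CT/n)e^{CT/n}\le e^{2CT/n}$.
\end{proof}

Applying both lemmas to the most recent $\mathcal O(n\log r)$ iterations gives an estimate that is uniform in time.

\begin{theorem}\label{thm:rank}
Let $\bS_0=\bI$. There are $C,c>0$, depending only on $p$, $\kappa$, $\gd$, and $\gi$, such that
\[
|\mathcal G_k(\bW)-1|\le Cr^{-c}
\]
for every feedback rule, every $n$, every $\bW\in\R^{n\times r}$ with orthonormal columns, and every $k\ge0$.
\end{theorem}

\begin{proof}
By Equation~\eqref{eq:Pi}, $\|\bQ^\top\bW\|_F^2=\tr(\bJ\bX^\top\bW\bW^\top\bX)$. For fixed $\bS$, the moments of a Haar frame give
\[
\E\|\bX^\top\bX-\bar\sigma\bI\|^2\le C/n,\qquad\E\|\bX^\top\bW\|_F^4\le C(r/n)^2 .
\]
Moreover, $\|\bJ-\bar\sigma^{-1}\bI\|\le\|\bX^\top\bX-\bar\sigma\bI\|$ and $\E\|\bX^\top\bW\|_F^2=(p/n)\bar\sigma\,(r+h(\bS))$. Replacing $\bJ$ by $\bar\sigma^{-1}\bI$ and using the Cauchy--Schwarz inequality, we get
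\begin{equation}\label{ineq:Gh}
|\mathcal G_k(\bW)-1|\le|\E h(\bS_k)|/r+C/\sqrt n .
\end{equation}

On $\mathcal S_\kappa$, the function $h$ is $C\sqrt r$-Lipschitz in Frobenius norm. Indeed, $\|\B A\|_F\le\sqrt r$, $|\tr(\B A\bS^{-1})|\le\kappa r$, and $\bar\sigma\ge1$ is $C/\sqrt n$-Lipschitz. Let $C_1$ be the constant of Lemma~\ref{lem:couple}, and set $T:=\lceil n\log r/(2C_1)\rceil$. Over at most $T$ iterations, the coupling then gives
\[
\E|h(\bS)-h(\bS')|\le C\sqrt r\,e^{C_1T/(2n)}\le Cr^{3/4}.
\]

If $k\ge T$, condition on $\mathcal F_{k-T-1}$ and couple the last $T$ iterations. Lemma~\ref{lem:forget}, applied conditionally on the factors, gives $|\E h(\bS_k)|\le C(r^{1-c}+r^{3/4})$. If $k<T$, couple the first $k$ iterations. Since $\bS_0=\bI$, the law of $\bS_k'$ is invariant under orthogonal conjugation. As $\tr\B A=0$, we have $\E h(\bS_k')=0$, and the same bound holds. Inequality~\eqref{ineq:Gh} and $r\le n$ complete the proof.
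\end{proof}

\section{Iteration complexity}\label{sec:comp}
We now turn the square-root bound into a lower bound for RETRO itself. For a unit vector $\bv$ and $\chi\ge1$, consider
\begin{equation}\label{eq:problem}
f(\bx)=\tfrac12\bx^\top\B H\bx,\qquad\B H=\bI-(1-\chi^{-1})\bv\bv^\top,\qquad\bx_0=\bv,\qquad\epsilon=\frac1{2\chi}.
\end{equation}
The gradient is $1$-Lipschitz, the condition number is $\chi$, and $(f(\bx_0)-\min f)/\epsilon^2=2\chi$. As in \cite{cx}, let $K_\epsilon$ be the first $k$ with $\|\nabla f(\bx_k)\|\le\epsilon$, and disable the stopping test on the radius.

We use determined quadratic models, which are exact for \eqref{eq:problem}. Put $\B P_k:=(\bQ_k^\top\bS_k\bQ_k)^{-1/2}$. Equation~\eqref{eq:Pi} gives $\bQ_k\B P_k^2\bQ_k^\top=\bX_k\bX_k^\top$, as noted in \cite[Section~3.4.2]{cx}. The criticality test of RETRO, with parameter $\mu>0$ and size $\Delta_k$, therefore reads
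\begin{equation}\label{ineq:crit}
\mu\|\bX_k^\top\nabla f(\bx_k)\|<\Delta_k\|\bX_k\| .
\end{equation}
If it holds, RETRO contracts and stays at $\bx_k$. Otherwise it accepts a step in $\col(\bQ_k)$ and expands. The size is multiplied by $\gd^{\mathrm{ful}}<1$ or $\gi^{\mathrm{ful}}>1$, respectively, subject to a cap on the outer radius.

\subsection{A lower bound for the adaptive shape}
We assume that each step $\B s_k:=\bx_{k+1}-\bx_k$ satisfies
\begin{equation}\label{ineq:step}
f(\bx_k)-f(\bx_{k+1})\ge\tfrac12\B s_k^\top\B H\B s_k .
\end{equation}
This holds whenever $\bx_{k+1}$ minimizes $f$ on the segment from $\bx_k$ to $\bx_{k+1}$. In particular, it holds for the exact subproblem solution and for the Cauchy point.

\begin{theorem}\label{thm:lower}
Let $n\ge\max\{p\kappa,2p+8\}$. Run metric-guided RETRO on \eqref{eq:problem} with exact models and steps satisfying Inequality~\eqref{ineq:step}, from any $\bS_0\in\mathcal S_\kappa$ and $\Delta_0>0$. There is $C>0$, depending only on $\gd$ and $\gi$, such that
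\[
\Pp(K_\epsilon\le N)\le\frac{C\sqrt\kappa}\chi\Big(1+\frac{Np}n\Big)\qquad\text{for all }N\ge0 .
\]
In particular, if $\chi\ge4C\sqrt\kappa$, then with probability at least $1/2$,
\[
K_\epsilon>\frac{n\chi}{4Cp\sqrt\kappa}=\frac n{8Cp\sqrt\kappa}\cdot\frac{f(\bx_0)-\min f}{\epsilon^2}.
\]
The same holds if the test \eqref{ineq:crit} is replaced by any feedback rule.
\end{theorem}

\begin{proof}
Let $\theta:=\|\bQ^\top\bv\|^2$ and
\[
\Theta:=\max_{\B 0\ne\B s\in\col(\bQ)}\frac{(\bv^\top\B s)^2}{\operatorname{dist}(\B s,\R\bv)^2}=\frac\theta{1-\theta}.
\]
Then $(\bv^\top\B s_k)^2\le\Theta_k\,\B s_k^\top\B H\B s_k$. Inequality~\eqref{ineq:step} gives $\sum_k\B s_k^\top\B H\B s_k\le2f(\bx_0)=1/\chi$. Since $\|\nabla f(\bx)\|\ge|\bv^\top\bx|/\chi$, the event $K_\epsilon\le N$ implies
\[
\frac12\le\sum_{k<N}|\bv^\top\B s_k|\le\Big(\frac1\chi\sum_{k<N}\Theta_k\Big)^{1/2}.
\]
By Markov's inequality, it suffices to prove that $\sum_{k<N}\E\Theta_k\le C\sqrt\kappa\,(1+Np/n)$.

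Let $\B a$ be the unit vector along $\bS^{1/2}\bv$, and put $Z':=\|\bU^\top\B a\|^2$. For $\B s=\bX\B t$, the bound $\|\bS^{1/2}\|\le1$ gives
\[
\operatorname{dist}(\B s,\R\bv)^2\ge\operatorname{dist}(\bU\B t,\R\B a)^2\ge(1-Z')\|\B t\|^2 .
\]
Hence $\Theta\le\|\bX^\top\bv\|^2/(1-Z')$. Using $\Theta=\theta(1+\Theta)$ and Inequality~\eqref{ineq:split}, we obtain
\[
\Theta\le\|\bS^{1/2}\bPi\bv\|\,\Psi,\qquad\Psi:=\|\bX^\top\bv\|\Big(1+\frac{\|\bX^\top\bv\|^2}{1-Z'}\Big).
\]
Given the past, $\|\bX^\top\bv\|^2\le\kappa Z$, where $Z$ and $Z'$ both have the law in \eqref{eq:beta}. Therefore
\[
\E\Psi^2\le2\kappa\,\E Z+2\kappa^3\big(\E Z^6\;\E(1-Z')^{-4}\big)^{1/2}\le C\kappa p/n,
\]
because $\kappa p\le n$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:main} now give the required bound.
\end{proof}

\subsection{Comparison with a fixed shape}
The delay in Theorem~\ref{thm:lower} comes from the shape update. To see this, we set both subspace factors to $1$ and use the shape $\bS_*$ from Equation~\eqref{eq:Sstar}. The benefit of a matched sampling metric is known for line searches \cite{smg}. We check it for RETRO by a standard potential argument of the kind used in \cite{bcms}.

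\begin{proposition}\label{prop:fixed}
Let $\chi\ge\kappa$ and $n\ge p\kappa$. Run metric-guided RETRO on \eqref{eq:problem} with exact models, $\bS_k=\bS_*$ for all $k$, and no cap on the radius. Suppose that the steps satisfy the Cauchy decrease condition of \cite{cx} with constant $c_{\mathrm{tr}}$. Then
\[
\E K_\epsilon\le C\Big(\frac{n\chi}{p\kappa}\log(2\kappa)+|\log\Delta_0|\Big),
\]
where $C$ depends only on $\mu$, $c_{\mathrm{tr}}$, $\gd^{\mathrm{ful}}$, and $\gi^{\mathrm{ful}}$.
\end{proposition}

\begin{proof}
Put $\lambda:=\kappa/\chi\le1$, $f_1:=\epsilon^2/\lambda$, $F:=f+f_1$, and $q:=\lambda p/n$. For $k<K_\epsilon$,
\[
\|\bS_*^{-1/2}\nabla f\|^2\ge\max\{2\lambda f,\epsilon^2\}\ge\lambda F/2 .
\]
Also $\|\bX\|^2=1+(\kappa-1)\|\bU^\top\bv\|^2$ is at least $1$ and has mean at most $2$. The variable $Z$ in \eqref{eq:beta} is a ratio of chi-square variables, and $\Pp(Z\le tp/n)\to0$ as $t\to0$, uniformly in $p$ and $n$.

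Write $g_+:=\log\gi^{\mathrm{ful}}$ and $g_-:=-\log\gd^{\mathrm{ful}}$, and define $\ell:=\log(\Delta/(a\sqrt{qF}))$. By the preceding facts, we can fix $a>0$ so small that, whenever $\ell<g_-$, the test \eqref{ineq:crit} holds with conditional probability at most $g_+/(2g_++2g_-)$.

At an expansion, $u:=\|\bX^\top\nabla f\|\ge\Delta/\mu$ and $\|\bX^\top\B H\bX\|\le1$. The Cauchy condition then says that $f$ decreases by at least $c_{\mathrm{tr}}u\min\{\Delta,u/2\}\ge c\Delta^2$. So $\log F$ decreases by some $\delta\ge ca^2e^{2\ell}q$, while $\ell$ increases by $g_++\delta/2$. Consider
\[
\Phi:=\frac bq\log\frac F{f_1}+|\ell|\ge0,\qquad b\ge1 .
\]
An expansion with $\ell\le-g_+$ decreases $\Phi$ by at least $g_+$. If $b$ is a large enough constant, so does an expansion with $\ell>-g_+$. A contraction decreases $\Phi$ by $g_-$ if $\ell\ge g_-$, and otherwise increases it by at most $g_-$.

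By the choice of $a$, the conditional mean decrease of $\Phi$ is at least $\min\{g_+/2,g_-\}$ for $k<K_\epsilon$. Hence $\E K_\epsilon\le C\Phi_0$. Finally, $F(\bx_0)/f_1=1+2\kappa$ and $|\ell_0|\le|\log\Delta_0|+C+\log(1/q)$, where we used $\chi\le1/q$.
\end{proof}

\begin{remark}
Take $\chi=\kappa$ large, $n\ge\max\{p\kappa,2p+8\}$, and a fixed $\Delta_0$. Then $\bS_*=\B H$, so the eigenvalue bounds admit the exact Hessian. With this shape held fixed, RETRO needs $\mathcal O((n/p)\log\kappa)$ iterations in expectation. With the shape update switched on, it needs $\Omega((n/p)\sqrt\kappa)$ iterations, even if it starts from $\bS_0=\B H$.
\end{remark}

\section{Conclusion}\label{sec:conc}
We bounded what metric-guided sampling can gain from the RETRO shape update when every iteration expands or contracts. The average gain in a fixed direction is $\mathcal O(\sqrt\kappa)$, and the exponent cannot be lowered. For fixed $p$ and $\kappa$ and a spherical start, there is asymptotically no gain on subspaces of large dimension. On a convex quadratic in dimension $n\ge p\kappa$, the adaptive shape loses a factor $\Omega(\sqrt\kappa/\log\kappa)$ against a fixed admissible one.

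These results are asymptotic. Their constants are too large to give numerical predictions at the value $\kappa=100$ used in \cite{cx}, and they do not cover the heuristic variants that retain a longest axis. The rule in Theorem~\ref{thm:sharp} knows the target direction and is analyzed over a finite horizon with $\kappa$ of order $n^2$. We do not know whether the tests of RETRO achieve any gain that grows with $\kappa$, or whether Theorem~\ref{thm:lower} is tight. Finally, the positive term in Inequality~\eqref{eq:drift} comes from the Euclidean projector in the update. Our argument does not apply to a projector that is orthogonal in the metric $\bS_k$, which makes that modification a natural one to study.

\end{document}
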